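# EXISTENCE OF SOLUTIONS TO GENERALIZED POLYNOMIAL VARIATIONAL INEQUALITIES VIA NEWTON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We extend the existence theorem of Nghi, Tam and Tuan-Anh for the generalized polynomial variational inequality (GPVI), and the known degree criteria, to problems whose leading tensors lack the $R_0$ property. The recession problem is replaced by finitely many problems attached to faces of Newton polytopes. For any nonempty closed convex constraint set, the solution set stays nonempty and compact under all continuous lower-order perturbations of both maps exactly when these face problems have no solution and an index is nonzero. For semialgebraic constraint sets, the first condition is generic for every choice of supports containing the constant terms. For polynomial variational inequalities with a weighted homogeneous principal part, we obtain an explicit necessary and sufficient condition for this stable solvability on all line-free closed convex semialgebraic sets. It reduces to positive definiteness for equal weights, but in general it does not imply coercivity.

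**Key words:** *generalized polynomial variational inequality, existence of solutions, Newton polytope, topological degree, semialgebraic set*

**Mathematics Subject Classification:** *90C33, 14P10, 47H11*

## 1 Introduction

Variational inequalities give a common form to equilibrium and optimality conditions, and in many models their data are polynomial. Given polynomial maps $F,G:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $K\subset\mathbb R^n$, the problem GPVI$(F,G,K)$ asks for a point $x$ with
$$G(x)\in K,\qquad \langle F(x),y-G(x)\rangle\ge0\quad\forall y\in K.$$
Its solution set is written $\mathrm{SOL}(F,G,K)$. The choice $G=I$ gives the polynomial variational inequality, and a cone $K$ gives the generalized polynomial complementarity problem.

Let $F^\infty(x)=\mathcal A^{(m)}x^{m-1}$ and $G^\infty(x)=\mathcal B^{(l)}x^{l-1}$, with $m,l\ge2$, be the leading terms, and let $K^\infty$ be the recession cone. Nghi, Tam and Tuan-Anh [14] introduced the condition
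$$\mathrm{SOL}(F^\infty+\delta_{l,m}\rho I,\;G^\infty+\delta_{m,l}\rho I,\;K^\infty)=\{0\}\quad\forall\rho\ge0,\tag{1.1}$$
where $\delta_{p,q}$ is $1$ for $p\ge q$ and $0$ otherwise. Their Theorem 3.4 derives a nonempty compact solution set from (1.1), provided that $m=l$ or that the leading tensor of higher order is positive definite.

The most general criteria of this kind known to us use degree theory. They are due to Gowda [5], Gowda and Sossa [6], Pham and Nguyen [15], and, for general $G$ and $K$, Zheng, Huang and Bai [18]. They require the $R_0$ property
$$\mathrm{SOL}(F^\infty,G^\infty,K^\infty)=\{0\}\tag{1.2}$$
and a nonzero degree for this recession problem. Other results rely on copositivity or coercivity; see [8, 13, 18].

Condition (1.2) is poorly suited to sparse maps. If, for one $i$, the monomial $x_i^{m-1}$ is absent from $F$ and $x_i^{l-1}$ is absent from $G$, then the $i$th unit vector violates (1.2), whatever the coefficients and the set $K$. There is also a parity obstruction: (1.1) never holds when $m=l$ is odd, and the degree of the recession problem vanishes when $m,l,n$ are all odd (Remark 3.8).

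In this paper we replace the leading tensors by the faces of $2n$ polytopes, one for each component of $G$ and $F$. The results are as follows.

- Theorem 3.6 is an existence theorem for arbitrary closed convex $K$. It contains [14, Theorem 3.4] and the degree criterion for polynomial data, and it does not need (1.2). Its general condition is also necessary for nonemptiness and compactness under continuous lower-order perturbations of both maps.
- For semialgebraic $K$, the substitute for (1.2) is generic for all supports containing the constant terms (Proposition 3.5).
- Theorems 3.11 and 3.13 give conditions that do not involve the semialgebraic set $K$ at all. The second concerns weighted homogeneous principal parts and line-free sets, and is necessary and sufficient. Its proof deforms the constraint set instead of the maps.

Nondegeneracy along Newton faces goes back to Kouchnirenko [12] and Khovanskii [11], and estimates by sums of vertex monomials appear in Gindikin [4]. For their use in optimization see [7] and the recent work of Jiao, Lee and Pham [10], where the constraint set also enters through limits of rescaled normals. Bihan [1] computes degrees of sparse polynomial maps from Newton polytopes. We are not aware of an earlier existence theory of this type for variational inequalities.

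Section 2 collects the tools. Subsection 3.1 introduces the regular condition, Subsection 3.2 proves the main theorem, and Subsection 3.3 treats semialgebraic constraint sets.

## 2 Preliminaries

Constraint sets are always nonempty, closed and convex. Let $\Pi_K$ be the projection onto $K$, and put
$$\Gamma(K)=\{(y,u):y\in K,\ \langle u,y'-y\rangle\ge0\ \ \forall y'\in K\},\qquad \varphi_K(y,u)=y-\Pi_K(y-u).$$
Then $\Gamma(K)=\varphi_K^{-1}(0)$, and $z\mapsto(\Pi_Kz,\Pi_Kz-z)$ is a homeomorphism of $\mathbb R^n$ onto $\Gamma(K)$. For a cone $C$, the set $\Gamma(C)$ consists of the orthogonal pairs in $C\times C^*$.

The map $\varphi_K$ is $3$-Lipschitz, and $(y-e,u-e)\in\Gamma(K)$ for $e=\varphi_K(y,u)$. Hence
$$\tfrac13\|\varphi_K(y,u)\|\le\operatorname{dist}((y,u),\Gamma(K))\le\sqrt2\,\|\varphi_K(y,u)\|.\tag{2.1}$$
For a positive diagonal matrix $T$ and $c>0$,
$$(y,u)\in\Gamma(K)\iff(T^{-1}y,cTu)\in\Gamma(T^{-1}K).\tag{2.2}$$

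Limits of sets are Painlevé–Kuratowski limits. If $K_k\to L$ for nonempty closed convex sets, then $\Pi_{K_k}\to\Pi_L$ pointwise [16, Proposition 4.9]. This convergence is locally uniform, so $\Gamma(K_k)\to\Gamma(L)$. Also, $t^{-1}K\to K^\infty$ as $t\to\infty$.

For continuous $F,G$, the set $\mathrm{SOL}(F,G,K)$ is the zero set of the *natural map* $\Phi(x)=\varphi_K(G(x),F(x))$. When it is bounded, we let $\operatorname{ind}(F,G,K)$ be the Brouwer degree of $\Phi$ at $0$ on any bounded open set containing it. A nonzero index implies solvability. The index is constant along homotopies whose zeros stay in a bounded set; see [3, Section 2.1]. We write $\deg G$ for the degree of a proper map $G$. For any continuous map $e$,
$$\text{the natural map of }(F+e,G+e,K)\text{ is }\Phi+e.\tag{2.3}$$

**Proposition 2.1** (Hopf; see [9, Chapter 5]). *A continuous map of degree zero from the boundary of a ball in $\mathbb R^n$ to $\mathbb R^n\setminus\{0\}$ has a continuous extension to the ball without zeros.*

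We use the following standard facts [2, 7].

- Semialgebraic maps do not increase dimension, and $\dim(\overline M\setminus M)<\dim M$ for a nonempty semialgebraic set $M$.
- A semialgebraic function of $t$ is monotone for large $t$. It is either eventually zero or equal to $at^b(1+o(1))$ with $a\ne0$ and $b\in\mathbb Q$.
- (Curve selection.) A limit of a semialgebraic map along a sequence in a semialgebraic set is also its limit, as $t\to\infty$, along a semialgebraic curve in that set.

## 3 Main existence results

### 3.1 A regular condition

We treat two cases together:

- $N=n$, $X=\mathbb R^n$ and $z=x$;
- $N=n+1$, $X=\mathbb R^n\times\mathbb R_+$ and $z=(x,\sigma)$.

Let $H:X\to\mathbb R^{2n}$ be polynomial. A *frame* for $H$ is a tuple $\mathcal P=(P_1,\dots,P_{2n})$ of polytopes in $\mathbb R^N_+$ with rational vertices, such that $P_j$ contains $0$ and all exponents of $H_j$. The smallest frame consists of the Newton polytopes at infinity, but larger ones are allowed. Put
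$$\gamma_j(z)=\sum_{\alpha\text{ vertex of }P_j}|z_1|^{\alpha_1}\cdots|z_N|^{\alpha_N},$$
with $0^0=1$. Then $\gamma_j\ge1$, and $|z^\beta|\le\gamma_j(z)$ for every exponent $\beta\in P_j$.

For $w\in\mathbb R^N$, let $h_j(w)=\max_{\alpha\in P_j}\langle w,\alpha\rangle$, and let $\Delta_j$ be the face of $P_j$ on which the maximum is attained. We say that $w$ *defines* the face $\Delta=(\Delta_1,\dots,\Delta_{2n})$ of $\mathcal P$. The map $H^\Delta$, also written $H^w$, keeps the terms of each $H_j$ whose exponents lie in $\Delta_j$.

A sequence $(w^k)$ *escapes along* $\Delta$ if every $w^k$ defines $\Delta$, if $\max_{i\le n}w_i^k\to\infty$, and if
$$h_j(w^k)-\langle w^k,\alpha\rangle\to\infty\quad\text{for every $j$ and every vertex $\alpha$ of $P_j$ outside }\Delta_j.$$
Such a sequence exists exactly when $\Delta$ is defined by some $w$ with $\max_{i\le n}w_i>0$, since one can take $w^k=kw$. In that case $\Delta$ is a *face at infinity*. There are finitely many of them.

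For such a face, let $\Gamma^\Delta(K)$ be the set of all limits of
$$\big(e^{-h_j(w^k)}v^k_j\big)_{j=1}^{2n},\qquad v^k\in\Gamma(K),\quad (w^k)\text{ escaping along }\Delta .$$
This set does not depend on the coefficients of $H$.

**Definition 3.1.** The map $H$ is *$\mathcal P$-nondegenerate on $K$* if, for every face at infinity $\Delta$, the *face problem*
$$H^\Delta(\xi)\in\Gamma^\Delta(K),\qquad \xi\in X,\quad \xi_1\cdots\xi_N\ne0,\tag{3.1}$$
has no solution.

The problem GPVI$(F,G,K)$ is *$\mathcal P$-nondegenerate* if this holds for $H=(G,F)$. It is *$\hat{\mathcal P}$-regular* if this holds for
$$\hat H(x,\sigma)=(G(x)+\sigma x,\;F(x)+\sigma x)$$
with a frame $\hat{\mathcal P}$ in $\mathbb R^{n+1}$.

The family $\hat H$ is the one behind exceptional families of elements [14, 17]. Here its parameter is treated as one more variable of the polytopes.

**Remark 3.2.** In two cases (3.1) is an ordinary complementarity problem.

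(i) Suppose that $P_1=\dots=P_n$, that this polytope contains a nonzero point of each of the first $n$ axes, and that $P_{n+1}=\dots=P_{2n}$. Then $\Gamma^\Delta(K)=\Gamma(K^\infty)$ for every $K$. Indeed, $t_k=e^{h_1(w^k)}\to\infty$, and by (2.2) the rescaled set is $\Gamma(t_k^{-1}K)$.

(ii) If $K=\mathbb R^n_+$, then $\Gamma^\Delta(K)=\Gamma(K)$ for every frame, because $\Gamma(K)$ is closed and invariant under positive diagonal matrices.

**Lemma 3.3.** *Let*
$$r(z)=\inf_{v\in\Gamma(K)}\max_j\frac{|H_j(z)-v_j|}{\gamma_j(z)}.$$
*Then $H$ is $\mathcal P$-nondegenerate on $K$ if and only if there are $c,R>0$ such that $r(z)\ge c$ for all $z\in X$ with $\|x\|\ge R$.*

*Proof.* Suppose that $(w^k)$ escapes along $\Delta$, and that $z_i^k=\xi_i^ke^{w_i^k}$, where $\xi^k\to\xi$ and $\xi$ has no zero coordinate. A point $\beta\in P_j\setminus\Delta_j$ is a convex combination of vertices with positive weight on a vertex outside $\Delta_j$. Thus $h_j(w^k)-\langle w^k,\beta\rangle\to\infty$, and consequently
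$$e^{-h_j(w^k)}H_j(z^k)\to H_j^\Delta(\xi),\qquad e^{-h_j(w^k)}\gamma_j(z^k)\to c_j\in(0,\infty).\tag{3.2}$$
If $\xi$ solves (3.1), take the corresponding $w^k,v^k$ and put $\xi^k=\xi$. Then $\|x^k\|\to\infty$ and $r(z^k)\to0$.

Conversely, suppose that $\|x^k\|\to\infty$, $v^k\in\Gamma(K)$ and $(H_j(z^k)-v_j^k)/\gamma_j(z^k)\to0$ for all $j$. By continuity we may assume that $z^k$ has no zero coordinate. Put $\ell_i^k=\log|z_i^k|$. Pass to a subsequence along which the signs of the $z_i^k$ are constant and each gap $h_j(\ell^k)-\langle\ell^k,\alpha\rangle$, with $\alpha$ a vertex of $P_j$, converges in $[0,\infty]$.

Let $B_j$ be the nonempty set of vertices of $P_j$ whose gaps have finite limits. Let $E$ be the span of all differences $\alpha-\alpha'$ with $\alpha,\alpha'$ in the same $B_j$. Write
$$\ell^k=b^k+w^k,\qquad b^k\in E,\quad w^k\perp E.$$
For each such difference, $\langle b^k,\alpha-\alpha'\rangle=\langle\ell^k,\alpha-\alpha'\rangle$ converges. Hence $b^k$ converges.

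The form $\langle w^k,\cdot\rangle$ is constant on $B_j$, and its value there exceeds its values at the other vertices by amounts tending to infinity. Also $\max_{i\le n}w_i^k\to\infty$. So a tail of $(w^k)$ escapes along $\Delta=(\operatorname{conv}B_j)_j$.

The points $\xi^k$ with $\xi_i^k=\operatorname{sgn}(z_i^k)e^{b_i^k}$ converge to some $\xi\in X$ with no zero coordinate. By (3.2), $e^{-h_j(w^k)}v_j^k\to H_j^\Delta(\xi)$. Thus $\xi$ solves (3.1). □

**Remark 3.4.** Let $H=(G,F)$. A change of size $\varepsilon$ in the coefficients, within a fixed frame, changes $r$ uniformly by $O(\varepsilon)$. Hence the nondegenerate problems form an open set, on which the index is locally constant.

The proof also shows that $x^\beta/\gamma_j(x)\to0$ as $\|x\|\to\infty$ whenever $\beta\in P_j$ lies in $\Delta_j$ for no face at infinity $\Delta$.

For dense polynomials and $G=I$, the genericity of (1.2) was studied by Hieu [8]. The next result also covers the sparse families in which (1.2) fails identically.

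**Proposition 3.5.** *Let $K$ be semialgebraic. Let $A_1,\dots,A_{2n}\subset\mathbb Z_+^n$ be finite sets containing $0$, and put $P_j=\operatorname{conv}A_j$. Among the maps $H=(G,F)$ with $H_j=\sum_{\alpha\in A_j}c_{j\alpha}x^\alpha$, the coefficient vectors for which $\mathcal P$-nondegeneracy fails lie in a semialgebraic set of positive codimension.*

*Proof.* Let $M$ be the set of points
$$\Big(\frac{x}{1+\|x\|},\ \Big(\frac{x^\alpha}{\gamma_j(x)}\Big)_{j,\ \alpha\in A_j},\ \Big(\frac{v_j}{\gamma_j(x)}\Big)_j\Big),\qquad x\in\mathbb R^n,\ v\in\Gamma(K).$$
It is semialgebraic, and $\dim M\le2n$ because $\dim\Gamma(K)=n$. The set $M_\infty$ of points $(a,\mu,\nu)\in\overline M$ with $\|a\|=1$ is disjoint from $M$. So $\dim M_\infty\le2n-1$.

If nondegeneracy fails, Lemma 3.3 and the bound $|x^\alpha|\le\gamma_j(x)$ give a point of $M_\infty$ with
$$\sum_{\alpha\in A_j}c_{j\alpha}\mu_{j\alpha}=\nu_j,\qquad j=1,\dots,2n.$$
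For each $j$, the numbers $|\mu_{j\alpha}|$ sum to $1$ over the vertices of $P_j$. These are therefore $2n$ independent linear equations in $c$. The set of all pairs formed by a point of $M_\infty$ and a solution $c$ has dimension at most
$$(2n-1)+\Big(\sum_j|A_j|-2n\Big)=\sum_j|A_j|-1.$$
Its projection to the coefficient space is the required set. □

### 3.2 Existence under the regular condition

Fix a frame $\mathcal P$ for $H=(G,F)$. A continuous map $\tilde H=(\tilde G,\tilde F)$ is a *lower-order perturbation* of $H$ if
$$\frac{\tilde H_j(x)-H_j(x)}{\gamma_j(x)}\to0\quad\text{as }\|x\|\to\infty,\qquad j=1,\dots,2n.$$
This includes $H$ itself. By Remark 3.4, it also includes arbitrary changes of the coefficients within the frame that lie off the faces at infinity. We call GPVI$(F,G,K)$ *stably solvable* if $\mathrm{SOL}(\tilde F,\tilde G,K)$ is nonempty and compact for every lower-order perturbation.

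**Theorem 3.6.** *Let $K$ be a nonempty closed convex set, and let $F,G$ be polynomial maps.*

(i) *For any frame $\mathcal P$, the problem* GPVI$(F,G,K)$ *is stably solvable if and only if it is $\mathcal P$-nondegenerate and $\operatorname{ind}(F,G,K)\ne0$.*

(ii) *Suppose that the problem is $\hat{\mathcal P}$-regular for some frame $\hat{\mathcal P}$. Then its index is $1$, and it is stably solvable for the frame $P_j=\{\alpha:(\alpha,0)\in\hat P_j\}$. In particular, $\mathrm{SOL}(F,G,K)$ is nonempty and compact.*

*Proof.* (i) Assume nondegeneracy, and let $\tilde H$ be a lower-order perturbation. By Lemma 3.3 there is $R$ such that
$$H(x)+\lambda(\tilde H(x)-H(x))\notin\Gamma(K)\qquad(\|x\|\ge R,\ 0\le\lambda\le1).$$
Thus the closed set $\mathrm{SOL}(\tilde F,\tilde G,K)$ is bounded, and $\operatorname{ind}(\tilde F,\tilde G,K)=\operatorname{ind}(F,G,K)$. This proves sufficiency. For necessity there are two cases.

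*Case 1: the problem is degenerate.* Lemma 3.3 gives points $x^k$, with norms strictly increasing to infinity, and $v^k\in\Gamma(K)$ such that
$$\varepsilon_j^k:=\frac{v_j^k-H_j(x^k)}{\gamma_j(x^k)}\to0.$$
Linear interpolation gives continuous functions $\varepsilon_j$ on $\mathbb R_+$ that tend to $0$ and satisfy $\varepsilon_j(\|x^k\|)=\varepsilon_j^k$. Then $\tilde H_j(x)=H_j(x)+\varepsilon_j(\|x\|)\gamma_j(x)$ is a lower-order perturbation. Every $x^k$ solves the perturbed problem, so compactness fails.

*Case 2: the problem is nondegenerate and has index zero.* By Proposition 2.1 there is a continuous map $\tilde\Phi$ without zeros that equals $\Phi$ outside a ball. The map $e=\tilde\Phi-\Phi$ has compact support, and $\mathrm{SOL}(F+e,G+e,K)=\emptyset$ by (2.3).

(ii) The polytope $P_j\times\{0\}$ is a face of $\hat P_j$, so $\hat\gamma_j(x,0)=\gamma_j(x)$. Applying Lemma 3.3 to $\hat H$ and putting $\sigma=0$ shows that the problem is $\mathcal P$-nondegenerate. The same lemma and (2.3) give $R$ such that
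$$\Phi(x)+\sigma x\ne0\qquad(\|x\|\ge R,\ \sigma\ge0).$$
The linear homotopy from $\Phi$ to $I$ therefore has no zero with $\|x\|\ge R$. The index is $1$, and (i) applies. □

We now recover [14, Theorem 3.4], with positive definiteness required only on a cone. Let $S=\operatorname{conv}\{0,e_1,\dots,e_n\}$ and
$$\hat S_q=\operatorname{conv}\big((qS\times\{0\})\cup(S\times\{1\})\big).$$

**Corollary 3.7.** *Assume (1.1) and one of the following:*

(i) *$m=l$;*

(ii) *$m>l$ and $\mathcal A^{(m)}$ is positive definite on $K^\infty$;*

(iii) *$m<l$ and $\mathcal B^{(l)}$ is positive definite on $(K^\infty)^*$.*

*Then the problem is regular for the frame that assigns $\hat S_{l-1}$ to the components of $G$ and $\hat S_{m-1}$ to those of $F$. Hence its solution set is nonempty and compact.*

*Proof.* Let $w$ define a face at infinity. Put $\mu=\max_{i\le n}w_i>0$ and $\theta=1+w_{n+1}/\mu$. Given $\xi$ as in (3.1), put $\rho=\xi_{n+1}>0$, and let $x\neq0$ have coordinates $\xi_i$ where $w_i=\mu$ and $0$ elsewhere. The $G$-part of $\hat H^w(\xi)$ is
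$$G^\infty(x),\qquad G^\infty(x)+\rho x,\qquad\text{or}\qquad\rho x,\tag{3.3}$$
according as $\theta$ is less than, equal to, or greater than $l-1$. The $F$-part has the same form with $F^\infty$ and $m-1$.

By Remark 3.2(i), we must show that this pair is not in $\Gamma(K^\infty)$. For $\theta\le\min(m,l)-1$ this follows from (1.1). For $\theta>\max(m,l)-1$ the pair is $(\rho x,\rho x)$, which is not orthogonal.

If $l-1<\theta\le m-1$, the pair is $(\rho x,F^\infty(x)+\epsilon\rho x)$ with $\epsilon\in\{0,1\}$. Membership would give $x\in K^\infty$ and $\mathcal A^{(m)}x^m\le0$, contrary to (ii). If $m-1<\theta\le l-1$, membership would similarly give $x\in(K^\infty)^*$ and $\mathcal B^{(l)}x^l\le0$, contrary to (iii). □

**Remark 3.8.** For the frame made of $(l-1)S$ and $(m-1)S$, nondegeneracy is exactly (1.2), and the index is that of the recession problem (see Lemma 3.12). For this one frame, the sufficiency in Theorem 3.6(i) is the degree criterion of [5, 6, 15, 18].

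If $m$ and $l$ are odd, the natural map of $(F^\infty,G^\infty,K^\infty)$ is even. Its degree, when defined, is then even. It is zero for odd $n$, because $x\mapsto-x$ reverses orientation. When $m=l$, condition (1.1) would force this degree to be $1$. So (1.1) cannot hold for odd $m=l$.

**Example 3.9.** Let $K=\mathbb R^n_+$. Let $F_i,G_i$ have arbitrary degrees $p_i,q_i\ge1$, with top homogeneous parts $f_i,g_i$. Suppose that each $x\ne0$ has an index $i$ with $x_if_i(x)>0$ and $x_ig_i(x)>0$.

Use the polytopes $\hat S_{q_i}$ and $\hat S_{p_i}$. Formula (3.3) holds componentwise, so for this $i$ both components of the face map have the sign of $x_i$. This excludes complementarity. By Remark 3.2(ii), the problem is regular. Condition (1.2) already fails for $F=G=(x_1^3,x_2)$.

**Example 3.10.** Let $n=m=l=3$. With $\{i,j,k\}=\{1,2,3\}$, put
$$G_i(x)=x_jx_k+x_i,\qquad F_i(x)=a_ix_jx_k+b_ix_i+(MG(x))_i+c_i,$$
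where $a_i,b_i>0$, the $c_i$ are arbitrary, and $M$ is skew-symmetric. The unit vectors violate (1.2) for every $K$.

Take all six polytopes equal to $P=\{\alpha\in[0,1]^3:\alpha_1+\alpha_2+\alpha_3\le2\}$. A face at infinity does not contain $0$. It cannot contain both $e_i$ and $e_j+e_k$, whose midpoint is interior to $P$. Hence $\langle F^\Delta(\xi),G^\Delta(\xi)\rangle$ is a nonempty sum of positive multiples of squared monomials. By Remark 3.2(i), the problem is nondegenerate for every $K$. The case $K=\{0\}$ and Lemma 3.3 show that $G$ is proper.

The admissible maps $F$ form a convex set containing $G$. By Remark 3.4, the index is the degree of $G-\Pi_K(0)$, which is $\deg G$. The zeros of $G$ are the origin, with Jacobian determinant $1$, and the four points of $\{\pm1\}^3$ with coordinate product $-1$, each with Jacobian determinant $-4$. The index is therefore $-3$, and the solution set is nonempty and compact for every nonempty closed convex $K$.

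### 3.3 Existence for the case where K is semialgebraic and applications

For general frames, the sets $\Gamma^\Delta(K)$ may be hard to compute. When $K$ is semialgebraic, they can be avoided by testing the inequality at two points of one curve in $K$.

Given a frame for $(G,F)$, let $J(w)$ be the set of indices $i\le n$ that maximize $h_i(w)+h_{n+i}(w)$.

**Theorem 3.11.** *Suppose that for every $w\in\mathbb Q^n$ with a positive coordinate and every $\xi\in(\mathbb R\setminus\{0\})^n$ there is $s\in(0,1)$ such that*
$$\sum_{i\in J(w)}\big(1-s^{h_i(w)}\big)F_i^w(\xi)G_i^w(\xi)>0.\tag{3.4}$$
*Then $G$ is proper. For every nonempty closed convex semialgebraic $K$, the problem is nondegenerate and has index $\deg G$. It is therefore stably solvable if and only if $\deg G\ne0$.*

*Proof.* Let $x(t)$ and $v(t)=(y(t),u(t))$ be semialgebraic curves with $\|x(t)\|\to\infty$ and
$$v_j(t)-H_j(x(t))=o(\gamma_j(x(t)))\quad\text{for all }j.$$
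We claim that $\|y(t)\|\to\infty$ and that, for some $s\in(0,1)$,
$$\langle u(t),y(st)-y(t)\rangle<0\quad\text{for large }t.\tag{3.5}$$

Write $x_i(t)=\xi_it^{w_i}(1+o(1))$, with $\xi_i\ne0$, for the coordinates that are not eventually zero. For the other coordinates, put $\xi_i=1$ and choose $w_i$ so negative that all vertices and exponents involving them have negative weight. These vertices and exponents do not lie on the faces defined by $w$, since $h_j\ge0$. Therefore
$$v_j(t)=t^{h_j(w)}\big(H_j^w(\xi)+o(1)\big).$$
Choose $s$ from (3.4). After division by $t^{\max_i(h_i(w)+h_{n+i}(w))}$, the left side of (3.5) tends to the negative of the sum in (3.4). Moreover, (3.4) requires $h_i(w)>0$ and $G_i^w(\xi)\ne0$ for some $i$, so $\|y(t)\|\to\infty$. This proves the claim.

Taking $v(t)=H(x(t))$ and using curve selection, we see that $G$ is proper. If the problem were degenerate, Lemma 3.3 and curve selection would give curves as above with $v(t)\in\Gamma(K)$. Since $y(st)\in K$, this contradicts (3.5).

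Fix $y^0\in K$ and put $F_\lambda=(1-\lambda)F+\lambda(G-y^0)$ for $0\le\lambda\le1$. Suppose that the union of the sets $\mathrm{SOL}(F_\lambda,G,K)$ is unbounded. Select a semialgebraic curve of solutions $(x(t),\lambda(t))$ with $\|x(t)\|\to\infty$, and apply the claim to $v(t)=H(x(t))$. The function $\|y(t)-y^0\|$ is eventually strictly increasing, so
$$\langle y(t)-y^0,y(st)-y(t)\rangle<0\quad\text{for large }t.$$
Together with (3.5), this contradicts the variational inequality at $y(st)\in K$.

The index is thus constant in $\lambda$. At $\lambda=1$ the natural map is $G-y^0$, whose degree is $\deg G$. □

For a single system of weights we can go further and allow $s>1$. The homotopy just used may then have unbounded solutions, so a different argument is needed.

Fix vectors $\omega,d$ of positive integers and an integer $D>\max_i d_i$. Write $t^dy=(t^{d_i}y_i)_i$, and give $x^\alpha$ the weighted degree $\langle\omega,\alpha\rangle$. Assume that
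$$G_i\text{ has weighted degree at most }d_i,\qquad F_i\text{ has weighted degree at most }D-d_i.\tag{3.6}$$
Let $g_i$ and $f_i$ be the parts of exactly these degrees. From now on we use the frame
$$P_i=\{\alpha\ge0:\langle\omega,\alpha\rangle\le d_i\},\qquad P_{n+i}=\{\alpha\ge0:\langle\omega,\alpha\rangle\le D-d_i\}.$$
The *weight spaces* are $V_\delta=\operatorname{span}\{e_i:d_i=\delta\}$. A set $L$ is *invariant* if $s^dL=L$ for all $s>0$.

**Lemma 3.12.** *Assume (3.6). If $K$ is semialgebraic, or if all $d_i$ are equal, then $L=\lim_{t\to\infty}t^{-d}K$ exists. It is closed, convex and invariant, and it contains $0$. The problem is nondegenerate if and only if $\mathrm{SOL}(f,g,L)=\{0\}$. In that case $\operatorname{ind}(F,G,K)=\operatorname{ind}(f,g,L)$.*

*Proof.* For equal $d_i$ the limit is $K^\infty$. For semialgebraic $K$ and each $y$, the function $\operatorname{dist}(y,t^{-d}K)$ is semialgebraic and bounded for $t\ge1$, so it converges. Hence the inner and outer limits coincide. The stated properties of $L$ follow from its definition.

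Put $\tau(x)=\sum_i|x_i|^{1/\omega_i}$ and
$$\Phi_t(x)=\varphi_{t^{-d}K}\big(t^{-d}G(x),\,t^{-D}t^dF(x)\big).$$
Then $\Phi_t(t^\omega z)\to\varphi_L(g(z),f(z))$ locally uniformly in $z$.

Where $\tau\ge1$, the functions $\gamma_i$ and $\gamma_{n+i}$ are comparable to $\tau^{d_i}$ and $\tau^{D-d_i}$. By (2.1) and (2.2), $r(t^\omega z)$ is therefore comparable to $\|\Phi_t(t^\omega z)\|$, uniformly for $\tau(z)=1$ and $t\ge1$. By Lemma 3.3, nondegeneracy means that $\mathrm{SOL}(f,g,L)$ misses $\{\tau=1\}$. This solution set contains $0$ and is preserved by $x\mapsto t^\omega x$, which proves the equivalence.

By (2.2), all the maps $\Phi_t$ have the same zeros, and $\Phi_1=\Phi$. In the nondegenerate case, for large $t$, the index thus equals the degree of $z\mapsto\Phi_t(t^\omega z)$ on $\{\tau<1\}$. Letting $t\to\infty$ gives the last assertion. □

**Theorem 3.13.** *Assume (3.6). The following statements are equivalent.*

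(a) GPVI$(F,G,K)$ *is stably solvable for every nonempty closed convex semialgebraic set $K$ that contains no line.*

(b) *For every $x\ne0$ there is $s>0$ such that*
$$\sum_{i=1}^n(1-s^{d_i})f_i(x)g_i(x)>0,\tag{3.7}$$
*and $\operatorname{ind}(f,g,\mathbb R_+v)\ne0$ for every $v$ lying in a weight space, including $v=0$.*

*Proof.* Assume (a). Suppose that (3.7) fails for some $x\ne0$ and all $s>0$. Let $K$ be the closed convex hull of $\{s^dg(x):s>0\}$. It is semialgebraic and invariant. It lies in a closed orthant, so it contains no line. The failure of (3.7) says that $x\in\mathrm{SOL}(f,g,K)$. This contradicts Lemma 3.12 and Theorem 3.6(i). The same two results, applied to the invariant sets $K=\mathbb R_+v$, give the rest of (b).

Assume (b). Testing the variational inequality at $s^dg(x)$ shows that
$$\mathrm{SOL}(f,g,L')=\{0\}\quad\text{for every nonempty closed convex invariant set }L'.\tag{3.8}$$
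Let $K$ be as in (a), and let $L=\lim t^{-d}K$. By Lemma 3.12 and Theorem 3.6(i), it suffices to prove that $\operatorname{ind}(f,g,L)\ne0$. This is part of (b) if $L=\{0\}$, so assume $L\ne\{0\}$.

*Step 1: a ray in $L$.* Let $\delta$ be the largest $d_i$ for which the $i$th coordinate does not vanish identically on $L$. For $y\in L$ and $s\ge1$, we have $s^{-\delta}s^dy\in L$, by invariance and because $L$ is convex and contains $0$. Letting $s\to\infty$ shows that the projection of $y$ onto $V_\delta$ belongs to $L$.

Thus $C=L\cap V_\delta$ is a nonzero closed convex cone, and it is the projection of $L$ onto $V_\delta$. Fix $v\in C\setminus\{0\}$. Since $\mathbb R_+v\subset L$, the vector $v$ is a recession direction of $L$.

*Step 2: $-v\notin C$.* Let $U=\operatorname{span}\{e_i:d_i>\delta\}$. We first show that
$$K^\infty\cap U=\{0\}.\tag{3.9}$$
Suppose that $0\ne p\in K^\infty\cap U$. Let $\delta'$ be the least $d_i$ with $p_i\ne0$, and let $y^0\in K$. Then $t^{-d}(y^0+t^{\delta'}p)$ converges to a nonzero point of $L\cap V_{\delta'}$. Since $\delta'>\delta$, this contradicts the choice of $\delta$.

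Now choose $y^k\in K$ with $k^{-d}y^k\to v$. The coordinates of $k^{-\delta}y^k$ with $d_i\le\delta$ converge to those of $v$. If this sequence were unbounded, a subsequence of $y^k/\|y^k\|$ would converge to a unit vector in $K^\infty\cap U$. So it is bounded, and a cluster point has the form $v+p\in K^\infty$ with $p\in U$.

If $-v\in C$, the same argument gives $-v+p'\in K^\infty$ with $p'\in U$. Then $p+p'=0$ by (3.9). Hence $K^\infty$ contains both $v+p\ne0$ and its negative, which is impossible because $K$ contains no line.

*Step 3: deformation of $L$ to the ray.* Separating $-v$ from $C$ in $V_\delta$ gives $a\in V_\delta$ such that $\ell(y)=\langle a,y\rangle$ is nonnegative on $C$ and $\ell(v)=1$. By Step 1, $\ell\ge0$ on $L$. Put $L_\infty=L$ and, for $0\le\lambda<\infty$,
$$L_\lambda=\big\{y\in L:\ |y_i-\ell(y)v_i|\le\lambda\,\ell(y)^{d_i/\delta}\ \text{ whenever }d_i\le\delta\big\}.$$
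These sets are closed. They are convex because the right sides are concave on $L$. They are invariant because $y\mapsto s^dy$ multiplies both sides by $s^{d_i}$. All of them contain $L_0=\mathbb R_+v$.

We check that $\lambda\mapsto L_\lambda$ is continuous on $[0,\infty]$. If $\lambda_k\to\lambda$, cluster points of points of $L_{\lambda_k}$ lie in $L_\lambda$, by passing to the limit in the inequalities.

For the reverse inclusion, let $y\in L_\lambda$. If $\lambda=0$, then $y$ belongs to every $L_{\lambda_k}$. If $\lambda>0$, consider $y+\varepsilon v\in L$ with $\varepsilon>0$. Adding $\varepsilon v$ leaves the left sides unchanged and increases $\ell$ by $\varepsilon$. Thus $y+\varepsilon v\in L_{\lambda_k}$ for large $k$, also when $\lambda=\infty$. Letting $\varepsilon\to0$ proves continuity.

It follows that $\varphi_{L_\lambda}(g(x),f(x))$ is a continuous homotopy. By (3.8), its only zero is $x=0$. Therefore
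$$\operatorname{ind}(f,g,L)=\operatorname{ind}(f,g,\mathbb R_+v)\ne0.\qquad\square$$

For $G=I$, no degree remains in the criterion.

**Corollary 3.14.** *Let $G=I$ and $d=\omega$, and assume (3.6). Then statement* (a) *of Theorem 3.13 holds if and only if both of the following hold:*

(i) *for every $x\ne0$ there is $s>0$ with $\sum_i(1-s^{\omega_i})x_if_i(x)>0$;*

(ii) *$\langle f(v),v\rangle>0$ for every nonzero $v$ lying in a weight space.*

*Proof.* Assume (i), which is (3.7). The index on $\{0\}$ is $1$. For $0\ne v\in V_\delta$, condition (i) gives $\langle f(v),v\rangle\ne0$, and
$$\langle f(tv),v\rangle=t^{(D-\delta)/\delta}\langle f(v),v\rangle\qquad(t>0).$$
If this number is positive, the maps $(1-\lambda)f+\lambda I$ have no nonzero solution on $\mathbb R_+v$, so the index is $1$. If it is negative, the maps $(1-\lambda)f-\lambda v$ have no nonzero solution there, and the constant map $-v$ has no solution at all, so the index is $0$. Now apply Theorem 3.13. □

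For $\omega=(1,\dots,1)$ and $D=m$, these two conditions say that $\mathcal A^{(m)}$ is positive definite. For unequal weights they allow noncoercive maps.

**Example 3.15.** Let $n=2$, $G=I$, $\omega=d=(2,1)$, $D=4$ and
$$f(x)=(x_1+bx_2^2,\ cx_1x_2+x_2^3).$$
Let $F$ be $f$ plus arbitrary terms of lower weighted degree in each component. Condition (ii) of Corollary 3.14 holds for all $b,c$. With $A=x_1f_1$ and $B=x_2f_2$, the sum in (i) equals
$$(1-s)(2A+B)-(1-s)^2A.$$
So (i) holds at $x$ exactly when $2A+B\ne0$ or $A<0$.

First take $(b,c)=(-3,0)$. Then $2A+B=2x_1^2-6x_1x_2^2+x_2^4$. For $x\ne0$ it vanishes only when $x_1=\mu x_2^2$ with $\mu=(3\pm\sqrt7)/2$, and there $A=\mu(\mu-3)x_2^4<0$. Hence the solution set is nonempty and compact for every nonempty line-free closed convex semialgebraic $K$.

On $K=\{x:x_1\ge x_2^2\}$, the vector $e_1$ violates (1.2). Moreover, for every fixed $y^0$,
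$$\langle F(x),x-y^0\rangle=-t^4+O(t^3)\qquad\text{at }x=(t^2,t)\in K.$$
So $F$ is not coercive on $K$, and no translate of $F$ by a constant vector is copositive on $K$. At $x=(1,1)$, only values $s>1$ satisfy (3.7).

Next take $(b,c)=(2,-5)$ and $F=f$. Now $2A+B=2x_1^2-x_1x_2^2+x_2^4>0$ for $x\ne0$, so (3.7) holds with $s<1$ close to $1$. The face maps are restrictions of $(I,f)$ to coordinate subspaces, and $(h_1(w),h_2(w))$ is a positive multiple of $d$. Thus the hypotheses of Theorem 3.11 and Corollary 3.14 both hold.

Let $x^k=(9^k,3^k)$ for $k\ge0$, and let $K$ be the closed convex hull of these points. With $s=3^{j-k}$,
$$\langle f(x^k),x^j-x^k\rangle=81^k(s-1)(3s-1)\ge0.$$
Every $x^k$ is therefore a solution, although $K$ contains no line. So semialgebraicity cannot be omitted from Theorems 3.11 and 3.13.

## Conclusion

We have replaced the leading tensors in [14, Theorem 3.4] by the faces of Newton polytopes. This gives an existence theorem on arbitrary closed convex sets that does not need the $R_0$ property (Theorem 3.6). For semialgebraic sets, its nondegeneracy condition is generic for all supports containing the constant terms (Proposition 3.5). For weighted homogeneous principal parts, stable solvability on all line-free closed convex semialgebraic sets has an exact description (Theorem 3.13 and Corollary 3.14). The necessity statements concern continuous perturbations of both maps; we do not claim them for polynomial perturbations alone.

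## References

[1] F. Bihan, Topological degree of sparse polynomial maps, *arXiv:2610.29808* (2026).

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[4] S.G. Gindikin, Energy estimates connected with the Newton polyhedron, *Trans. Moscow Math. Soc.* 31 (1974) 193–246.

[5] M.S. Gowda, Polynomial complementarity problems, *Pac. J. Optim.* 13 (2017) 227–241.

[6] M.S. Gowda and D. Sossa, Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, *Math. Program.* 177 (2019) 149–171.

[7] H.V. Ha and T.S. Pham, *Genericity in Polynomial Optimization*, World Scientific, 2017.

[8] V.T. Hieu, Solution maps of polynomial variational inequalities, *J. Global Optim.* 77 (2020) 807–824.

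[9] M.W. Hirsch, *Differential Topology*, Springer, New York, 1976.

[10] L. Jiao, J.H. Lee and T.S. Pham, Pareto optimality under nondegeneracy at infinity, *arXiv:2610.24983* (2026).

[11] A.G. Khovanskii, Newton polyhedra and toroidal varieties, *Funct. Anal. Appl.* 11 (1977) 289–296.

[12] A.G. Kouchnirenko, Polyèdres de Newton et nombres de Milnor, *Invent. Math.* 32 (1976) 1–31.

[13] X.X. Ma, M.M. Zheng and Z.H. Huang, A note on the nonemptiness and compactness of solution sets of weakly homogeneous variational inequalities, *SIAM J. Optim.* 30 (2020) 132–148.

[14] T.V. Nghi, N.N. Tam and V. Tuan-Anh, On generalized polynomial variational inequality. Part 1: Existence of solutions, *Pac. J. Optim.* 17 (2021) 115–132.

[15] T.S. Pham and C.H. Nguyen, Complementary problems with polynomial data, *arXiv:1908.00332* (2019).

[16] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

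[17] Y.B. Zhao and D. Sun, Alternative theorems for nonlinear projection equations and applications to generalized complementarity problems, *Nonlinear Anal.* 46 (2001) 853–868.

[18] M.M. Zheng, Z.H. Huang and X.L. Bai, Nonemptiness and compactness of solution sets to weakly homogeneous generalized variational inequalities, *J. Optim. Theory Appl.* 189 (2021) 919–937.
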